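# TIGHT SUMMARY SIZES FOR DISTRIBUTED k-CENTER CLUSTERING WITH OUTLIERS AT MANY SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise in distributed data often comes in clumps of different widths. Treating each clump as one outlier turns $k$-center with outliers into non-uniform $k$-center, where the data must be covered by $k_i$ balls of radius $r_i$ for $i=1,\dots,t$. We determine how much each worker must send in a two-round MapReduce algorithm for this problem in general metrics. With exact budgets, a multiscale witness rule gives a 4-approximation from $\prod_i(k_i+1)-1$ points per worker. This size is optimal up to an absolute constant for every approximation factor. Allowing $1+\varepsilon$ times as many balls changes the answer sharply. Writing $k=\sum_i k_i$, the optimal size for a constant approximation becomes $k\cdot2^{\Theta(\sqrt{\log k})}$ for every fixed $\varepsilon>0$, whereas exact budgets can require $\Theta(2^k)$. For large budgets we also find the joint dependence on $t$ and $\varepsilon$, namely $k\cdot 2^{\Theta(\sqrt{t/\varepsilon})}$. Our algorithms are deterministic, and our lower bounds hold for randomized protocols with arbitrary messages.

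## 1 INTRODUCTION

The $k$-center problem summarizes a dataset by $k$ representatives that are close to all of its points. Since one stray observation can determine the objective, Charikar et al. (2001) allow $z$ points to be discarded. This model charges for noise point by point. A faulty sensor, however, may produce thousands of nearly identical readings, and a corrupted record may reach many machines with small perturbations. It is then more natural to discard a few small balls.

For distributed data, Malkomes et al. (2015) obtain a constant approximation with point outliers by sending $O(k+z)$ weighted points per worker. Anonymous (2027) improves their ratio with an unweighted summary, which omits a point only when $z+1$ nearby witnesses have been kept. That summary has size
$$k(z+1)+z=(k+1)(z+1)-1 .$$
Next to $k+z$, the product looks wasteful. Its symmetry also suggests that centers and outliers play the same role at two different scales.

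We therefore ask what happens to witness summaries when outliers have positive widths, possibly of many sizes. Does the product persist, and does it become necessary? The appropriate formulation is non-uniform $k$-center (Chakrabarty et al., 2016), with $k_i$ balls of radius $r_i$ and $k=\sum_i k_i$ balls in total. Point outliers are balls of radius zero.

Our results are as follows.

- **Exact budgets.** A witness summary of $L=\prod_i(k_i+1)-1$ points gives a 4-approximation (Thm. 4). For every approximation factor, some worker must send the equivalent of $\Omega(L)$ point records. Even approximating the optimal value takes $\Omega(L)$ bits (Thm. 12). Thus weights cannot avoid the product once outliers have positive width.
- **Relaxed budgets.** Suppose that $1+\varepsilon$ times as many balls are allowed, where $1/t\le\varepsilon\le1$, and that all $k_i\ge2t/\varepsilon$. The optimal worst-case size for a constant approximation is then $k\cdot2^{\Theta(\sqrt{t/\varepsilon})}$ (Thm. 9 and Cor. 14). The approximation factor does not depend on $t$ or $\varepsilon$.
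- **Arbitrary budgets and radii.** For every fixed $\varepsilon>0$, the optimal worst-case size is $k\cdot2^{\Theta(\sqrt{\log k})}$ (Thm. 10 and Cor. 14). In particular, $k^{1+o(1)}$ points suffice, while $k\,\mathrm{polylog}\,k$ points do not, for any constant blow-up of the budgets and radii.

### 1.1 RELATED WORKS

**DISTRIBUTED AND STREAMING $k$-CENTER WITH OUTLIERS.** Keeping $z+1$ supporting points goes back to the streaming algorithm of McCutchen & Khuller (2008). The local rule of Anonymous (2027) is the case $t=2$, $r_2=0$ of our Alg. 1. Ceccarello et al. (2019) obtain better ratios with summaries exponential in the doubling dimension. For algorithms that forward input points and select centers among them, Chiplunkar et al. (2020) show that beating 4 requires a constant fraction of the input, already when $t=1$. An $\Omega(kz)$ storage bound is known for sliding windows (de Berg et al., 2021). Surianarayanan et al. (2025) study a different model of structured noise, in which the removable sets are part of the input.

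**NON-UNIFORM $k$-CENTER.** Chakrabarty et al. (2016) prove that any constant approximation with exact budgets is NP-hard, and they give a constant bicriteria approximation. Later work treats few radii (Inamdar & Varadarajan, 2022), parameterized running times (Bandyapadhyay et al., 2022), and sharper bicriteria guarantees (Blauth et al., 2025; Blauth & Prüßner, 2026). These algorithms have access to the whole input. We know of no earlier summary-size bounds for the general problem.

**TECHNIQUES FROM EARLIER WORK.** Our exact coordinator guesses a point's radius class, as in Bandyapadhyay et al. (2022). Our relaxed coordinator combines the LP-guided forest of Chakrabarty et al. (2016) with the vertex sparsity argument of Adjiashvili et al. (2017). The compression of radius classes also comes from these two papers. On trees, the product $\prod_i(k_i+1)$ occurs as a special case of the two-families theorem of Alon (1985). Our main technical contributions are the recursive summary of Section 4 and the matching lower bound of Section 5.

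## 2 PRELIMINARY

Let $(P,d)$ be a finite metric space, and let $B(p,a)$ be the closed ball of radius $a$ around $p$. There are $t$ *classes*, with radii $r_1\ge\dots\ge r_t\ge0$ and positive integer budgets $k_1,\dots,k_t$. Put $K_i=k_1+\dots+k_i$ and $k=K_t$.

**NON-UNIFORM $k$-CENTER.** A *cover of dilation $\alpha$* is a list of centers, each labeled with a class, such that every point lies within $\alpha r_i$ of a center of class $i$ for some $i$.

- The cover is *exact* if it has at most $k_i$ centers of class $i$, for every $i$.
- It is *$\varepsilon$-relaxed* if it has at most $(1+\varepsilon)K_i$ centers of classes $1,\dots,i$, for every $i$.

By promoting centers to larger radii, a relaxed cover can be made to use at most $\lceil(1+\varepsilon)k_i\rceil$ centers of each class.

**DISTRIBUTED MODEL.** Worker $w\in[m]$ holds $P_w$, and $P=\bigcup_wP_w$. The sets may overlap. In the first round, each worker sends one message. In the second, a coordinator outputs the centers. It can evaluate distances between the point records it receives.

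**SUPPLIED RADII.** We assume that an exact cover of dilation 1 exists, and call such an input *feasible*. For the analysis, fix this cover and assign each point to one ball containing it. This partitions $P$ into *reference clusters*. At most $k_i$ of them have class $i$, and each of these has diameter at most $2r_i$.

If the optimal dilation is only known to lie in $[\lambda_{\min},\lambda_{\max}]$, we run $O(1+\eta^{-1}\log(\lambda_{\max}/\lambda_{\min}))$ geometric guesses in parallel. On infeasible guesses our algorithms may reject, but their size bounds still hold and any cover they output is valid. Taking the smallest accepted guess therefore loses only a factor $1+\eta$ in the dilation.

## 3 EXACT BUDGETS UNDER MAPREDUCE SETTING

### 3.1 THE TWO-STAGE ALGORITHM

For $0\le i\le t$, let $N_i=\prod_{j>i}(k_j+1)$. Thus $N_t=1$ and $L=N_0-1$. Since $k_jN_j=N_{j-1}-N_j$, we have
$$\sum_{j>i}k_jN_j=N_i-1. \tag{1}$$

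A list $C$ of centers *absorbs* a set $S$ if the points of $S$ can be assigned to $C$ so that each center of class $i$ receives at most $N_i$ points, all within distance $2r_i$. One maximum-flow computation tests this condition. Alg. 1 has two stages.

1. PARALLEL STAGE: A worker omits a point once it has $N_i$ witnesses at some scale $i$.
2. COORDINATOR STAGE: The coordinator searches for centers that absorb each summary separately.

**Algorithm 1: MULTISCALEWITNESS**

```
Stage 1, on each worker w:
    S_w ← ∅
    foreach p ∈ P_w do
        if |S_w ∩ B(p, 2r_i)| < N_i for every i ∈ [t] then add p to S_w
        if |S_w| > L then reject
    send S_w

Stage 2: call SEARCH(empty list), and reject if it outputs nothing

SEARCH(C):
    if C absorbs every S_w then output C and halt
    choose one w such that C does not absorb S_w
    foreach q ∈ S_w and each class i with fewer than k_i centers in C do
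        SEARCH(C extended by the center q of class i)
```

### 3.2 THEORETICAL ANALYSIS

By (1), the smaller balls together cannot hold all the witnesses of an omitted point. The same identity bounds the size of the summary.

**Lemma 1.** *Every set of diameter at most $2r_i$ contains at most $N_i$ points of $S_w$. On a feasible input, $|S_w|\le L$.*

*Proof.* Let $p$ be the last point of the set to be kept. All earlier kept points of the set lie in $B(p,2r_i)$, so there were fewer than $N_i$ of them. Summing over the reference clusters gives $|S_w|\le\sum_ik_iN_i=L$. □

**Lemma 2.** *If $C$ has at most $k_i$ centers of each class $i$ and absorbs every $S_w$, then $C$ covers $P$ with dilation 4.*

*Proof.* Kept points are covered with dilation 2. An omitted point $p\in P_w$ has, for some $i$, at least $N_i$ points of $S_w$ within distance $2r_i$. By (1), centers of classes greater than $i$ receive at most $N_i-1$ points of $S_w$. Hence some witness is assigned to a center $c$ of class $j\le i$, and $d(p,c)\le2r_i+2r_j\le4r_j$. □

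**Lemma 3.** *On a feasible input, SEARCH outputs a list within $(k+1)(tL)^k$ calls.*

*Proof.* Call $C$ *consistent* if its centers lie in distinct reference clusters and carry the classes of those clusters. The empty list is consistent.

Suppose that $C$ is consistent and every reference cluster meeting $S_w$ contains a center. Assigning each point to the center in its own cluster shows, by Lem. 1, that $C$ absorbs $S_w$. So if $C$ does not absorb $S_w$, some $q\in S_w$ lies in a cluster without a center, and one recursive call is again consistent.

A consistent list has at most $k$ centers, so this branch ends in an output. The recursion has depth at most $k$ and branching at most $tL$. □

Lems. 1–3 give the following theorem.

**Theorem 4.** *Alg. 1 returns an exact cover of dilation 4. Each worker makes one pass and sends at most $\prod_i(k_i+1)-1$ points. The coordinator takes time $2^{O(k^2)}\,\mathrm{poly}(m)$.*

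A protocol that is polynomial-time for all $k$ would imply P = NP, by the hardness result of Chakrabarty et al. (2016).

## 4 EXTENSION TO RELAXED BUDGETS

### 4.1 ALGORITHMIC FRAMEWORK

Fix $0<\varepsilon\le1$. We first assume that $r_{i+1}\le r_i/2$ for all $i$, and remove this assumption in Section 4.4. Call class $i$ *small* if $k_i<2t/\varepsilon$, and *large* otherwise. Let $s$ be the number of small classes. Define
$$\theta=\big\lceil\sqrt{t/\varepsilon}\,\big\rceil,\qquad D=2\theta,\qquad a_i=\frac{(1+\theta/t)^{t-i}}{k_i},\qquad A=\sum_ik_ia_i .$$
Then $a_i\ge1/k$ and $A\le te^{\theta}$. Summing a geometric series and using $t/\theta\le\varepsilon\theta$ gives
$$\sum_{j>i}k_ja_j\;\le\;\frac t\theta\,k_ia_i\;\le\;\frac\varepsilon2\,Dk_ia_i. \tag{2}$$

The capacities $a_i$ replace the thresholds $N_i$. They are too low for one scale to prove that a region needs a large ball. We therefore collect partial evidence at several scales.

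1. PARALLEL STAGE (ALG. 2): Each worker applies a fractional witness rule recursively. Every region earns a *share* of a ball according to its witness mass. When the shares along a chain of regions add up to one, the worker sends a *demand* $(q,\ell)$, which asks for a center of class at most $\ell$ near $q$.
2. COORDINATOR STAGE: The coordinator solves a covering program for the demands and rounds its solution.

The exponent comes from balancing two costs. Capacities growing at rate $1+\gamma$ cost a factor $e^{\gamma t}$, and the recursion then costs $e^{O(1/(\gamma\varepsilon))}$. We take $\gamma=\theta/t$.

### 4.2 STAGE 1: RECURSIVE FRACTIONAL WITNESSES

A *region* is a triple $v=(X_v,p_v,i_v)$, consisting of a set, a leader $p_v\in X_v$, and a class.

**Algorithm 2: RECURSIVEWITNESS**

```
SPLIT(X, i):
    μ ← 0 on X
    foreach p ∈ X do
        μ(p) ← max{0, min over j > i of (a_j − μ(B(p, 2r_j)))}
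        choose j(p) > i with μ(B(p, 2r_j(p))) ≥ a_j(p)
        W(p) ← X ∩ B(p, 2r_j(p))
    foreach p ∈ X in nondecreasing order of j(p) do
        if W(p) meets W(p') for a leader p' then add p to one such leader's region
        else start a region with leader p and class j(p)
    return μ and the regions

VISIT(v, total):
    if i_v = t then send the demand (p_v, t) and return
    (μ_v, children) ← SPLIT(X_v, i_v)
    ρ_v ← μ_v(X_v) / a_{i_v}
    c_v ← min{1, ρ_v / D}, rounded down if class i_v is small
    if total + c_v ≥ 1 then send the demand (p_v, i_v)
    else foreach child u do VISIT(u, total + c_v)

Worker w:
    (μ, regions) ← SPLIT(P_w, 0)
    if μ(P_w) > A then reject
    foreach region v do VISIT(v, 0)
```

The index $j(p)$ exists because any index attaining the minimum qualifies. The visited regions form a forest whose leaves partition $P_w$. Classes strictly increase along each path. There are thus at most $t|P_w|$ regions, and the worker runs in polynomial time.

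**Lemma 5.** *SPLIT$(X,i)$ has the following properties.*

*(a) For $j>i$, every subset of $X$ of diameter at most $2r_j$ has mass at most $a_j$.*

*(b) Every returned region $u$ satisfies $X_u\subseteq B(p_u,4r_{i_u})$.*

*(c) The returned regions satisfy $\sum_ua_{i_u}\le\mu(X)$.*

*Proof.* For (a), consider the last point $p$ of the subset to receive positive mass. Immediately afterwards, $B(p,2r_j)$ has mass at most $a_j$, and this ball contains the subset.

For (b), a point $p$ joining a leader $p'$ has $j(p)\ge j(p')$. Hence $d(p,p')\le2r_{j(p)}+2r_{j(p')}\le4r_{j(p')}$.

For (c), the sets $W(p_u)$ are disjoint and $\mu(W(p_u))\ge a_{i_u}$. □

**Lemma 6.** *No worker rejects a feasible input. A worker that does not reject sends at most $kt\,e^{2\theta}(2\theta)^s$ demands.*

*Proof.* Applying Lem. 5(a) to the reference clusters gives $\mu(P_w)\le A$, which proves the first claim.

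Let $g(v)$ be the product of $\rho_u$ over the proper ancestors $u$ of $v$. These factors are positive. By Lem. 5(c), the children of $u$ have total capacity at most $\rho_ua_{i_u}$, and the roots have total capacity at most $A$. Induction down the forest gives
$$\sum_{v\text{ leaf}}\frac{a_{i_v}}{g(v)}\le A .$$

The proper ancestors of a leaf have total share less than one. Those of large class therefore satisfy $\sum\rho_u<D$. At most $s$ ancestors have small class, and each of them has $\rho_u<D$. Since $\rho\le e^{\rho/e}$ for all $\rho>0$, we get $g(v)\le e^{D/e}D^s\le e^\theta(2\theta)^s$. The bound now follows from $a_{i_v}\ge1/k$ and $A\le te^\theta$. □

### 4.3 STAGE 2: LP-GUIDED CENTER SELECTION

Let $Q$ be the set of received points. The variable $x_{u,i}\ge0$ opens a center of class $i$ at $u\in Q$. Write $f_i(q)=\sum_{u\in Q\cap B(q,18r_i)}x_{u,i}$. The coordinator solves Program (I):
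$$\begin{aligned}
\sum_{i\le\ell}f_i(q)&\ge1&&\text{for every demand }(q,\ell),\\
\sum_{u\in Q}x_{u,i}&\le(1+\varepsilon/2)k_i&&\text{for every class }i,\\
x_{u,i}&\in\mathbb Z&&\text{for every }u\in Q\text{ and small class }i.
\end{aligned}$$
The integer variables sum to at most $3st/\varepsilon$. Enumerating them and solving an LP for each choice takes $(|Q|+1)^{O(st/\varepsilon)}$ times a polynomial.

The next lemma is the main step. It shows that all workers can share the same extra budget, however their regions overlap.

**Lemma 7.** *On a feasible input, Program (I) has a solution.*

*Proof.* For each reference cluster of class $i$ that is within distance $8r_i$ of some $u\in Q$, add one to $x_{u,i}$ for one such $u$. This uses at most $k_i$ units of class $i$.

Call a visited region $v$ *exposed* if no reference cluster of class at most $i_v$ meets $X_v$. Regions of class $t$ are never exposed.

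Fix $i<t$. Scan the exposed regions of class $i$, from all workers, in nonincreasing order of $\rho_v$. Select $v$ if $X_v$ is at distance more than $r_i$ from every previously selected region.

A reference cluster of class $j>i$ has diameter at most $2r_j\le r_i$, so it meets at most one selected region $v$. By Lem. 5(a), it carries at most $a_j$ of the mass $\mu_v$. Selected regions meet no other reference clusters. Therefore, by (2),
$$a_i\sum_{v\text{ selected}}\rho_v\le\sum_{j>i}k_ja_j\le\frac\varepsilon2Dk_ia_i .$$
The selected shares thus sum to at most $\varepsilon k_i/2$.

Each selected region $v$ contains a received point $u$, namely the leader of any leaf in its subtree. Add $c_v$ to $x_{u,i}$ for one such $u$. The budget constraints hold. So does integrality, because shares in small classes are 0 or 1.

Every exposed region $v$ of class $i$ is within $r_i$ of a selected region whose share is at least $c_v$. Both regions have diameter at most $8r_i$. Hence
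$$f_i(q)\ge c_v\qquad\text{for every }q\in Q\cap X_v. \tag{3}$$

Now consider a demand $(q,\ell)$ and the path of regions leading to it. All these regions contain $q$, and their classes are distinct and at most $\ell$.

If all of them are exposed, then $\ell<t$, so their shares sum to at least one. The demand is then satisfied by (3).

Otherwise, some region $v$ on the path meets a reference cluster of class $i\le i_v$. This cluster is within $8r_i$ of $q$. The unit opened for it is therefore within $8r_i+2r_i+8r_i=18r_i$ of $q$, and $f_i(q)\ge1$. □

For completeness, we prove the version of the forest rounding of Chakrabarty et al. (2016) and Adjiashvili et al. (2017) that we need.

**Lemma 8.** *A solution of Program (I) can be rounded in polynomial time to at most $(1+\varepsilon)k_i$ centers of each class $i$, all in $Q$, so that every demand $(q,\ell)$ is within $72r_i$ of a center of some class $i\le\ell$.*

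*Proof.* Open the centers of the small classes, discard the demands they satisfy, and set their variables to zero. The remaining demands are still satisfied. Put $F_i(q)=\sum_{j\le i}f_j(q)$.

*Building a forest.* Process the levels $i=t,\dots,1$. The candidates at level $i$ are the nodes of level $i+1$ and the remaining demands with $\ell=i$. Each candidate is located at a point of $Q$. Repeatedly take an unattached candidate maximizing $F_i$, create a level-$i$ node at its location $u$, and attach to it all unattached candidates within $36r_i$. Give this node weight $f_i(u)$.

The balls $B(u,18r_i)$ at level $i$ are disjoint. The level therefore has total weight at most $b_i$, where $b_i=(1+\varepsilon/2)k_i$ for large classes and $b_i=0$ for small ones.

Let $u_\ell,\dots,u_1$ be the locations of the nodes above a demand $(q,\ell)$. The greedy choice gives
$$1\le F_\ell(u_\ell)\le f_\ell(u_\ell)+F_{\ell-1}(u_{\ell-1})\le\dots\le\sum_{i\le\ell}f_i(u_i).$$
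Moreover, $d(q,u_i)\le36(r_i+\dots+r_\ell)\le72r_i$.

Delete all nodes strictly below a node to which a demand is attached. Every root-to-leaf path now has weight at least one. It suffices to open a node on each such path.

*Rounding.* Consider vectors $y\in[0,1]^{\text{nodes}}$, with the convention that the parent of a root has value 0. Impose $y_v=1$ at leaves, $y_v\ge y_{\mathrm{par}(v)}$ at all nodes, and
$$\sum_{v\text{ at level }i}\big(y_v-y_{\mathrm{par}(v)}\big)\le b_i\qquad\text{for every }i.$$
The cumulative path weights, truncated at one, belong to this polytope. Take a vertex $y$ of it.

Group the nodes with fractional values into maximal connected sets of equal value. There are at most $t$ groups. Otherwise some nonzero perturbation, constant on each group and zero elsewhere, would preserve all $t$ level sums. A small multiple of it would be feasible in both directions, contradicting that $y$ is a vertex.

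Open the nodes with $y_v>0=y_{\mathrm{par}(v)}$. They meet every root-to-leaf path, and none has small class. At level $i$, at most $b_i$ of them have value one. The others lie in distinct groups. So a large class receives at most $b_i+t\le(1+\varepsilon)k_i$ centers. □

### 4.4 CORRECTNESS AND SUMMARY SIZE

**Theorem 9.** *For arbitrary radii and $0<\varepsilon\le1$, a deterministic two-round algorithm returns an $\varepsilon$-relaxed cover of dilation 152. Each worker runs in polynomial time and sends at most*
$$kt\,e^{2\theta}(2\theta)^s$$
*points with class labels. If all $k_i\ge2t/\varepsilon$, this is $k\cdot2^{O(\sqrt{t/\varepsilon})}$, and the coordinator also runs in polynomial time.*

*Proof.* First suppose that $r_{i+1}\le r_i/2$. By Lem. 5(b), every input point is within $4r_\ell$ of some demand $(q,\ell)$. Lems. 6–8 give the size bound and dilation 76.

In general, round positive radii up to powers of two and merge classes of equal radius. This preserves feasibility and increases neither $t$ nor $s$. Label each output center with the last original class of its merged class. The cover is $\varepsilon$-relaxed, and its dilation at most doubles. The final statement follows from $s=0$ and $t\le\theta^2$. □

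**Theorem 10.** *For arbitrary budgets and radii, summaries of $k\cdot2^{O(\sqrt{\log k})}$ points, computed in polynomial time, suffice for each of the following:*

*(a) an $\varepsilon$-relaxed cover of dilation 152, for any fixed $\varepsilon>0$, with a quasi-polynomial-time coordinator;*

*(b) an $O(1)$-relaxed cover of dilation $O(1)$, with a polynomial-time coordinator.*

*Proof.* (a) We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/3$ and list the $k$ balls in order of class. Define $n_0=0$ and $n_{j+1}=\lfloor(1+\delta)(n_j+1)\rfloor$. For each $j$ with $n_j<k$, create a class with budget $n_{j+1}-n_j$ and with the radius of ball number $n_j+1$.

The new instance is feasible and has at most $(1+\delta)k$ balls. Also,
$$n_{j+1}-n_j>\delta(n_j+1)\ge\delta(1+\delta)^j .$$
It thus has $O_\varepsilon(\log k)$ classes, of which $O_\varepsilon(\log\log k)$ are small for the slack $\delta$. Thm. 9 with slack $\delta$ gives summaries of size
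$$k\cdot2^{O_\varepsilon(\sqrt{\log k}+(\log\log k)^2)}=k\cdot2^{O_\varepsilon(\sqrt{\log k})},$$
and Program (I) is solved in quasi-polynomial time.

Give each center of new class $j$ the original class of ball $n_j+1$. Centers labeled at most $i$ come from new classes with $n_j+1\le K_i$. Their number is at most $(1+\delta)^2K_i\le(1+\varepsilon)K_i$.

(b) Chakrabarty et al. (2016, Thm. 1.3) give constants $a,b\ge1$ and a polynomial-time algorithm that covers any feasible instance with dilation $b$, using each available ball at most $a$ times.

Compress the classes as in (a), round the radii up to powers of $74b$, and merge equal classes. Let $k_i,r_i$ now denote the resulting parameters, and run Alg. 2 with $\varepsilon=1$. The size bound is as before.

For each demand $(q,\ell)$ with $\ell<t$, the coordinator attaches $2ak+1$ artificial leaves to $q$ by edges of length $r_\ell$. By Lems. 7 and 8, the resulting shortest-path metric is feasible for budgets $2k_i$ and radii $73r_i$. Run the cited algorithm on it.

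Since $73br_{\ell+1}<r_\ell$, an output ball of class greater than $\ell$ contains at most one leaf of $(q,\ell)$. There are at most $2ak$ balls, so some leaf is covered by a ball of class $i\le\ell$. Move each artificial center to its attachment point. Every demand $(q,\ell)$, including those with $\ell=t$, is then within $73br_i$ of a center of some class $i\le\ell$. Relabeling as above completes the proof. □

## 5 COMMUNICATION LOWER BOUNDS

In this section, messages are arbitrary bit strings and workers may share randomness. Centers may be any points of the ambient space. A protocol must succeed with probability at least $2/3$ on every feasible input.

Fix a dilation $\alpha\ge1$ and a number $\Lambda>\alpha$. Points are strings of length $t+1$. Distinct strings whose longest common prefix has length $h$ are at distance $\Lambda^{-h}$. Set $r_i=\Lambda^{-i}$. An *$i$-cell* consists of all strings with a given prefix of length $i$. Every ball of radius $r_i$ or $\alpha r_i$ is an $i$-cell.

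Let $T$ be the maximum permitted number of centers. We make an $i$-cell *heavy* by inserting $T+1$ points that lie in distinct $(i+1)$-cells inside it. Some ball must contain two of them, so every cover contains the whole cell in a ball of class at most $i$.

Some input points carry a uniformly random $\beta$-bit *tag* as part of one symbol. We take $\beta\ge6(1+\log_2(T+1))$, and large enough that every input point can be described in $O(\beta)$ bits. Sending *$\Omega(N)$ records* then means sending $\Omega(N\beta)$ bits.

### 5.1 HIDING THE RELEVANT PART

Both constructions have the following form. Each of $m_0$ workers holds $J$ *parts*, each with $n$ independently tagged points. A random variable $Z$, independent of the tags, determines everything else, including the input of one additional worker.

Worker $w$'s input depends only on its tags and on a function $Z_w$ of $Z$. The variable $Z$ also specifies a *live* part $\pi_w$, which is uniform conditional on $Z_w$. A center *reveals* a point if it agrees with the point on its tagged symbol.

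**Lemma 11.** *If every permitted cover reveals at least half of the live points, then some worker sends $\Omega(Jn)$ records.*

*Proof.* By averaging, fix the protocol's randomness so that it succeeds with probability at least $2/3$ on the random input. Let $N=m_0n$, let $Y$ be the live tags, and let $\Pi=(\Pi_w)_w$ be the messages.

Given $\Pi$ and $Z$, we can describe $Y$ by a success bit, a pointer for each live point to a revealing center or to none, and the unrevealed tags. Thus
$$H(Y\mid\Pi,Z)\le1+N\log_2(T+1)+\tfrac23N\beta ,$$
and $I(\Pi;Y\mid Z)\ge N\beta/6$.

Let $Y_{w,j}$ be the tags of part $j$ of worker $w$. Given $Z$, the workers' inputs are independent. Since $\pi_w$ is uniform given $Z_w$, and different parts have independent tags,
$$I(\Pi;Y\mid Z)=\sum_{w\le m_0}\frac1J\sum_jI(\Pi_w;Y_{w,j}\mid Z_w)\le\frac1J\sum_{w\le m_0}H(\Pi_w).$$
Hence some message has entropy at least $Jn\beta/6$. □

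### 5.2 EXACT BUDGETS

**Theorem 12.** *For all $k_1,\dots,k_t$ and $\alpha\ge1$, computing an exact cover of dilation $\alpha$ requires a message of $\Omega(L)$ records, even with two workers. Distinguishing feasible inputs from inputs without such a cover requires $\Omega(L)$ bits.*

*Proof.* The first worker has one part for each prefix $u\in[k_1+1]\times\dots\times[k_{t-1}+1]$. This part consists of the strings $(u,(j,\text{tag}),0)$ for $j\in[k_t]$. The live prefix $\pi$ is uniform.

For each $i<t$, the second worker makes heavy the $k_i$ cells $(\pi_1,\dots,\pi_{i-1},c)$ with $c\in[k_i+1]\setminus\{\pi_i\}$. These cells, together with the $t$-cells of the $k_t$ live points, form an exact cover.

No other choice of cells works. The heavy 1-cells use all balls of class 1. These balls contain neither the deeper heavy cells nor the live points, so the heavy 2-cells use all balls of class 2, and so on. The live points must therefore be covered by class $t$, which reveals them. Lem. 11 applies with
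$$Jn=k_t\prod_{i<t}(k_i+1)\ge L/2 .$$

For the decision problem, use one-bit tags. Give the second worker the further point $(\pi,(j,0),1)$, for an index $j$ of its choice. If the tag at $(\pi,j)$ is 0, the input is feasible. Otherwise $k_t+1$ balls of class $t$ are needed. A protocol therefore solves one-way indexing on at least $L/2$ bits, which requires $\Omega(L)$ bits (Kremer et al., 1999). □

### 5.3 RELAXED BUDGETS

Extra balls can now cover any one worker's live part. We use several workers and arrange that their live parts compete for the same extra balls, without any worker knowing which of its parts is live.

**Theorem 13.** *Let $\varepsilon>0$ and $\alpha\ge1$, and let $h,\kappa$ be positive integers. Put $M=\lceil1/\varepsilon\rceil+1$ and $m_0=\lceil6\varepsilon h\rceil$. Suppose that $t\ge(h+1)(m_0+1)$ and $k_i=\kappa M^i$ for $i\in[t]$. With $m_0+1$ workers, computing an $\varepsilon$-relaxed cover of dilation $\alpha$ requires a message of $\Omega\big(2^hk/(Mm_0)\big)$ records.*

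*Proof.* Divide the first $h(m_0+1)$ classes into $h$ consecutive blocks of size $m_0+1$. Independently for each block $j$, list its classes in uniformly random order as $e_j,e_{j,1},\dots,e_{j,m_0}$.

Choose independent uniform strings $\pi_w\in\{0,1\}^h$ for $w\le m_0$, and define
$$\ell_w(j,\pi_{w,j})=e_j,\qquad\ell_w(j,1-\pi_{w,j})=e_{j,w}.$$
Whatever $\pi_w$ is, the table $Z_w=\ell_w$ consists of an independent uniform ordered pair of distinct classes from each block. So $\pi_w$ is independent of $Z_w$.

*Inputs.* Fix a worker $w\le m_0$. For $\sigma\in\{0,1\}^j$, write $\ell(\sigma)=\ell_w(j,\sigma_j)$. Put $\ell(\varnothing)=0$ and $k_0=1$. We construct a family $\mathcal F_w(\sigma)$ of $k_{\ell(\sigma)}$ prefixes of length $\ell(\sigma)$, starting with the empty prefix.

To obtain $\mathcal F_w(\sigma c)$ for a bit $c$, extend each prefix in $\mathcal F_w(\sigma)$ by each symbol $(w,c,x)$ with $x\in[k_{\ell(\sigma c)}/k_{\ell(\sigma)}]$. Then pad with zeros to length $\ell(\sigma c)$.

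Let $n=k_{t-\lceil\log_Mm_0\rceil}$. This number is divisible by the budget of every class in the blocks, and
$$\frac{k}{2Mm_0}\le n\le\frac{k_t}{m_0}.$$
For $\sigma\in\{0,1\}^h$, form part $\sigma$ by extending each prefix in $\mathcal F_w(\sigma)$ by symbols $(x,\text{tag})$ with $x\in[n/k_{\ell(\sigma)}]$, and padding with zeros. The worker thus has $2^h$ parts of $n$ points.

For each $j$, the additional worker creates $k_{e_j}$ heavy $e_j$-cells. Each of these cells begins with a symbol used nowhere else.

*Feasibility.* Class $e_j$ covers the heavy $e_j$-cells. Class $e_{j,w}$ covers the cells of $\mathcal F_w(\pi_{w,1},\dots,\pi_{w,j-1},1-\pi_{w,j})$, whose number equals its budget. Only the $m_0n\le k_t$ live points remain, and class $t$ covers them.

*Revealed points.* Consider an $\varepsilon$-relaxed cover. Since $1/(M-1)\le\min\{\varepsilon,1\}$, the number of balls of class at most $e_j$ is at most
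$$(1+\varepsilon)\Big(1+\frac1{M-1}\Big)k_{e_j}\le(1+3\varepsilon)k_{e_j}.$$
The heavy $e_j$-cells require $k_{e_j}$ distinct balls among these, and those balls contain no live point.

Put $e_0=0$. A ball whose class lies in $(e_{j-1},e_j]$ fixes the first $e_{j-1}+1$ symbols. Its live points therefore belong to one worker $w$ and extend one prefix of $\mathcal F_w(\pi_{w,1},\dots,\pi_{w,j})$. There are at most $n/k_{e_j}$ such points. So balls with classes in this interval cover at most $3\varepsilon n$ live points.

Summing over $j$, classes up to $e_h$ cover at most $3\varepsilon hn\le m_0n/2$ live points. Every other live point is covered by a ball of class greater than $e_h$. Its center reveals the point, because live tags occupy position $e_h+1$. Lem. 11 with $J=2^h$ finishes the proof. □

**Corollary 14.** *For every dilation, $\varepsilon$-relaxed covers require the following worst-case message sizes:*

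*(a) $k\cdot2^{\Omega(\sqrt{t/\varepsilon})}$ records, for $1/t\le\varepsilon\le1$ and sufficiently large $t/\varepsilon$, even when all $k_i\ge2t/\varepsilon$;*

*(b) $k\cdot2^{\Omega(\sqrt{\log k})}$ records on instances with at most $k$ balls, for every fixed $\varepsilon>0$ and sufficiently large $k$.*

*Proof.* For (a), take $h=\lfloor\sqrt{t/\varepsilon}/6\rfloor$ and $\kappa=\lceil2t/\varepsilon\rceil$. Since $\sqrt{t/\varepsilon}\le t$,
$$(h+1)(m_0+1)\le12\varepsilon h^2+4h\le t/3+2t/3=t.$$
Also $Mm_0=O(t/\varepsilon)=O(h^2)$, so Thm. 13 gives the claim.

For (b), take $\kappa=1$, the largest $t$ with $\sum_{i\le t}M^i\le k$, and the largest admissible $h$. The instance has $\Theta_\varepsilon(k)$ balls, while $h=\Theta_\varepsilon(\sqrt{\log k})$ and $Mm_0=O_\varepsilon(h)$. □

## 6 CONCLUSION

The size $k(z+1)+z$ of the witness summary is the two-scale case of $\prod_i(k_i+1)-1$. This many points suffice for a 4-approximation with any number of scales. Once outliers have positive width, the product is necessary up to a constant factor. Any fixed slack in the budgets lowers the optimal worst-case size from $\Theta(2^k)$ to $k\cdot2^{\Theta(\sqrt{\log k})}$, which we attain by collecting fractional witnesses across scales. We have not optimized the dilation 152, and we leave the addition of group quotas on the centers to future work.
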